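# Optimal Hardness of Robust Linear Classification via Fingerprints

Claude

*Autonomous unpublished manuscript*

## Abstract

If a linear classifier separates all but a fraction $\eta$ of the data with margin $\gamma$, elementary algorithms find a linear classifier with error $O(\eta/\gamma)$. It has been open whether any efficient algorithm can find one while losing a smaller power of $1/\gamma$. We show that none can, unless $\mathrm{NP}=\mathrm{RP}$. For every $\beta>0$, it is NP-hard to distinguish data with margin error at most $\gamma^{1-\beta}$ from data on which every linear classifier has error at least $\gamma^{\beta}$. The same instances show that the least error of a linear classifier in dimension $d$ is NP-hard to approximate within $d^{1-\beta}$. The reduction does not use the PCP theorem.

## 1 Introduction

The Perceptron, the support vector machine and logistic regression all return a rule of the form

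$$
x\mapsto \operatorname{sign}\big(\langle\omega,x\rangle+\theta\big).
$$

A learner that always returns such a rule is called *proper*. Proper learning is easy on separable data. When a fraction $\eta$ of the examples violate the margin $\gamma$, the standard guarantee is an error of order $\eta/\gamma$. The factor $1/\gamma$ is the *approximation ratio*.

This ratio is known to be unavoidable for convex surrogate losses. Much less is known about arbitrary algorithms. To our knowledge, the strongest lower bounds are those of Diakonikolas, Kane and Manurangsi [9]. They exclude the ratio $(1/\gamma)^{1/\operatorname{polyloglog}(1/\gamma)}$ if $\mathrm{NP}\neq\mathrm{RP}$. Assuming the Sliding Scale Conjecture as well, they exclude $(1/\gamma)^c$ for some constant $c>0$. Thus, under $\mathrm{NP}\ne\mathrm{RP}$ alone, the best exponent could have been anywhere in $[0,1]$.

We prove that the exponent is $1$, in the following steps:

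- We encode a Boolean formula by a tree of linear fingerprints. Any fractional solution whose variables are concentrated on short lists can be decoded to a satisfying assignment (Theorem 7).
- We deduce that, for an unsatisfiable formula, every fractional solution has almost the largest possible support (Theorem 8).
- We convert support size into classification error, using examples of almost the largest possible margin (Theorem 10). This gives the main result (Theorem 5).
- We derive consequences for agnostic learning, malicious noise and running time (Section 6).

The arguments are given in full in Appendix A.

## 2 Background

Instances lie in the Euclidean unit ball of $\mathbb R^d$, and labels lie in $\{-1,1\}$. For a distribution $P$ over labelled instances and a function $f:\mathbb R^d\to\mathbb R$, write

$$
\mathrm{Risk}_\gamma(P,f):=P\big(yf(x)\le\gamma\big)
\quad\text{and}\quad
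\mathrm{Risk}_{01}(P,f):=P\big(yf(x)\le0\big).
$$

Our lower bounds also hold if a score of zero is instead assigned a fixed label. We identify a vector $\omega$ with the function $\langle\omega,\cdot\rangle$, and put

$$
\mathrm{OPT}_\gamma(P):=\inf_{\|\omega\|_2\le1}\mathrm{Risk}_\gamma(P,\omega).
$$

### 2.1 Proper Learners

**Definition 1.** A proper learner has *ratio* $\alpha$ if, given $\gamma$, $\epsilon$ and samples from any $P$, it returns with probability at least $2/3$ an affine function $f$ satisfying

$$
\mathrm{Risk}_{01}(P,f)\le\alpha\,\mathrm{OPT}_\gamma(P)+\epsilon .
$$

It is *efficient* if it runs in time polynomial in $d$, $1/\gamma$, $1/\epsilon$ and the bit length of an example.

The returned function need not have a margin or a bounded norm.

### 2.2 Linear Fingerprints

Let $n\ge128$ be a power of two, and let $r$ be an integer with $2\le r\le n$. Set

$$
h=n^r,\qquad q=n^{r+9},\qquad \Sigma=\mathbb F_q^{\,r},\qquad K=h^r,\qquad \delta=n^{-7}.
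$$

Fix an irreducible polynomial $\pi$ of degree $n$ over $\mathbb F_q$. For $b\in\mathbb F_2^n$, let $f_b(X)=\sum_{i=1}^n b_iX^{i-1}$. The *fingerprint* of $b$ with *seed* $a\in\mathbb F_q$ is

$$
F_a(b):=\Big(\big(f_b^{\,h^i}\bmod\pi\big)(a)\Big)_{i=0}^{r-1}\in\Sigma .
$$

Since $q$ and $h$ are powers of two, $F_a(b+b')=F_a(b)+F_a(b')$. This linear choice of parameters is due to Cheraghchi [6].

**Theorem 2** (Guruswami, Umans and Vadhan [13, Theorem 3.3])**.** *For every $S\subseteq\mathbb F_2^n$ with $|S|\le h^r$,*

$$
\sum_{a\in\mathbb F_q}|F_a(S)|\ \ge\ \big(q-(n-1)(h-1)r\big)\,|S| .
$$

Our parameters give $nhr/q\le\delta$. Hence, for a uniformly random seed,

$$
\mathbb E_a|F_a(S)|\ge(1-\delta)|S|\qquad\text{whenever } |S|\le K. \tag{1}
$$

We use this through the following standard consequence.

**Lemma 3** (Decoding)**.** *Let $B$ be a random element of $\mathbb F_2^n$. Suppose that for each seed $a$ there is a list $L_a\subseteq\Sigma$ with $|L_a|\le K/4$ and $\Pr[F_a(B)\notin L_a]\le e$. Then there are a seed $a^*$ and a map $g:\Sigma\to\mathbb F_2^n$ such that*

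$$
\Pr\big[g(F_{a^*}(B))\ne B\big]\le2e+\delta .
$$

Two features of the parameters matter for large $r$. The capacity $K=n^{r^2}$ has almost the same exponent as the alphabet size $|\Sigma|=n^{r^2+9r}$. The number of seeds, $n^{r+9}$, is far smaller than either.

## 3 Why $1/\gamma$?

A ratio of order $1/\gamma$ can be obtained by averaging alone. Define the mean vector $\Phi(Q):=\mathbb E_{(x,y)\sim Q}\,yx$. Start from $\omega_0=0$ and, while mistakes remain, set

$$
\omega_{j+1}=\omega_j+\Phi(P_j),
$$

where $P_j$ is $P$ conditioned on $y\langle\omega_j,x\rangle\le0$.

**Proposition 4.** *If $\|\omega^*\|_2\le1$ and $\mathrm{Risk}_\gamma(P,\omega^*)\le\eta$, then $\mathrm{Risk}_{01}(P,\omega_j)\le4\eta/\gamma$ for some $j\le4/\gamma^2$.*

This is a version of a known Perceptron guarantee [18], included for comparison. Our main result shows that its power of $\gamma$ is optimal.

**Theorem 5** (Main Theorem)**.** *Fix $\beta\in(0,1/2)$. Given $\gamma$ and an explicitly listed distribution $P$ in dimension $d=1/\gamma$, it is NP-hard to distinguish between the following cases:*

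1. $\mathrm{OPT}_\gamma(P)\le\gamma^{1-\beta}$.
2. $\mathrm{Risk}_{01}(P,f)\ge\gamma^{\beta}$ *for every affine function $f$.*

The reduction is deterministic. Both the instances and the weight vector witnessing the first case have $\ell_1$ norm at most one. The theorem therefore also holds when the margin is normalized by any other pair of $\ell_p$ norms, including the $\ell_1/\ell_\infty$ pair used in boosting.

### 3.1 Relation to Convex Surrogates

Minimizing a convex surrogate over linear functions has ratio $\Omega(1/\gamma)$ [4, 16]. Daniely, Linial and Shalev-Shwartz [8] extend this bound, up to logarithmic factors, to efficient kernel methods. These results are unconditional, but they restrict how the learner works. Theorem 5 restricts only its running time and the form of its output.

### 3.2 Relation to Minimum Disagreement

Without a margin, the sampling method of Kearns and Li [15] gives a ratio of order $d$. The classical hardness factor is $2^{\log^{1-\beta}d}$, assuming that NP has no quasi-polynomial time algorithms [1, 2]. Theorem 5 gives NP-hardness for $d^{1-\beta}$, for every $\beta>0$.

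The results of [10, 11] distinguish small error from error close to $1/2$. Their conclusion in the second case is stronger than ours, but their ratios are subpolynomial.

### 3.3 Relation to Improper Learning

Learners with unrestricted output can save a factor of $\sqrt{\log(1/\gamma)}$ [5, 16]. Hardness results for such learners rely on average-case or cryptographic assumptions; see, for example, [7]. Theorem 5 makes no claim about them.

## 4 The Density of Fractional Solutions

Linear inequalities cannot force a vector to be integral. They can force it to be a probability vector, and they can charge for each of its large entries. We therefore need a system in which even finding a *moderately sparse* fractional solution is hard.

### 4.1 A Tree of Fingerprints

Let $\varphi$ be a 3CNF formula on $n$ variables. After repeated clauses are removed, it has at most $8n^3$ clauses. Arrange the dyadic intervals of $\{1,\dots,n\}$ in a complete binary tree.

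The system has a variable $Y_i\in\{0,1\}$ for each $i$, and a variable $Z_{I,a}\in\Sigma$ for each dyadic interval $I$ and seed $a$. Its constraints are:

- **Leaves.** $Z_{\{i\},a}=F_a(Y_i\mathbf e_i)$, where $\mathbf e_i$ is the $i$th basis vector.
- **Sums.** $Z_{I,a}=Z_{I',a}+Z_{I'',a}$, where $I',I''$ are the children of $I$.
- **Clauses.** For each clause of $\varphi$, the corresponding variables $Y_i$ satisfy it.

There are at most $N:=2nq$ variables. If $b$ satisfies $\varphi$, then $Y_i=b_i$ and $Z_{I,a}=F_a(b_I)$ solve the system. Here $b_I$ agrees with $b$ on $I$ and is zero elsewhere.

An assignment to a set $T$ of variables is *legal* if it satisfies every constraint whose variables all lie in $T$.

**Definition 6.** A *local family of level $t$* consists of a probability distribution $\mu_T$ on the legal assignments to each set $T$ of at most $t$ variables. It is *$\xi$-consistent* if

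$$
\big\|\mu_T|_{T'}-\mu_{T'}\big\|_1\le\xi\qquad\text{for all }T'\subseteq T,
$$

where $|_{T'}$ denotes marginalization.

### 4.2 One Variable Must Be Spread Out

**Theorem 7.** *Suppose $\varphi$ is unsatisfiable. Every $\delta$-consistent local family of level $5$ has a variable $V$ such that $\mu_{\{V\}}(L)<1-\delta$ for every set $L$ of at most $K/4$ values.*

The proof climbs the tree. Suppose that, for each of two sibling intervals, a single variable determines a bit string that explains all the fingerprints of that interval. The joint law of these two variables is then an actual distribution on bit strings for the parent. Lemma 3 compresses it back into a single variable. Errors grow by a constant factor at each level, and so only polynomially overall.

### 4.3 Many Variables Must Be Jointly Spread Out

Theorem 7 gives a support of size about $K$, while the distributions involved have up to $|\Sigma|^5$ entries. Conditioning repeatedly closes this gap. Put

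$$
t:=r+4\quad\text{and}\quad\kappa:=\frac{\delta}{4N}.
$$

**Theorem 8** (Density)**.** *Suppose $\varphi$ is unsatisfiable. In every $\kappa^t$-consistent local family of level $t$, some $\mu_T$ has support of size at least*

$$
s:=(\kappa K/8)^r .
$$

We have $s=n^{r^3-O(r^2)}$, and no support can be larger than $|\Sigma|^t=n^{r^3+O(r^2)}$. For a satisfiable formula, there is an exactly consistent family in which every support is a single point.

### 4.4 Comparisons with Earlier Techniques

**Local distributions.** Definition 6 is an approximate Sherali–Adams relaxation [19], and conditioning is a standard way to analyse such relaxations. Inductions that pass local consistency through a circuit also appear in no-signalling proofs [14]. Trees of hash values go back to Merkle [17].

**Short lists.** The combinatorial gap theorem of Barto and Kozik [3], and its parameterized version [12], decode from consistent lists of constant size. Theorem 8 assumes consistent *distributions*, which is a stronger hypothesis. In return, it handles supports far larger than the number of sets $T$.

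**Gaps without PCPs.** A 2026 OpenAI manuscript on the closest vector problem obtains polynomial hardness factors directly, by encoding assignments in tables of polynomial evaluations. We credit it for this general approach. It is cited from memory, and none of its results is used here.

## 5 From Sparse Solutions to Linear Classifiers

Write $M:=|\Sigma|^t=2^J$. Let $k\le N^t$ be the number of sets of at most $t$ variables, and put

$$
\tau:=\frac{\kappa^t}{32t}.
$$

### 5.1 Detecting Negative Mass by Sub-Sampling

If every inequality were a separate example, a classifier could violate a few of them at negligible cost. We instead test random sums, using the familiar device of isolation at geometrically spaced sampling rates [21].

Index the coordinates of $\mathbb R^M$ by the field $\mathbb F_M$. Fix a subset $A_j$ of size $2^j$ for each $0\le j\le J$. A *random window* is the set $A=cA_j+c'$, where $j$, $c\in\mathbb F_M\setminus\{0\}$ and $c'\in\mathbb F_M$ are independent and uniform. Write $u^-$ for the negative part of a vector $u$.

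**Lemma 9.** *If $u\in\mathbb R^M$ satisfies $\|u^-\|_1\ge4\tau\max(1,\|u\|_1)$, then*

$$
\Pr_A\Big[\sum_{i\in A}u_i+\frac{\tau|A|}{M}\le0\Big]\ \ge\ \frac{\tau}{8(J+1)} .
$$

### 5.2 The Hard Distribution

A weight vector $\omega$ has one block $\omega_T$ for each set $T$ of at most $t$ variables. This block has one coordinate for each legal assignment to $T$. In particular, $\omega_\emptyset$ is a scalar, and there are at most $kM$ coordinates in total. Marginalization extends to these blocks by summation.

A *reading* of $\omega$ is any of the vectors

$$
\omega_T,\qquad \omega_T|_{T'}-\omega_{T'},\qquad \omega_{T'}-\omega_T|_{T'},
$$

where $T'$ is $T$ with one variable removed. Each reading is padded with zeros to length $M$. There are at most $3tk$ readings.

Choose one of the following three kinds of test, each with probability $1/3$:

1. **Scale.** Test that $\omega_\emptyset>0$.
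2. **Sign.** Choose a uniform reading $u$ and a random window $A$. Test that $\sum_{i\in A}u_i+\frac{\tau|A|}{M}\,\omega_\emptyset>0$.
3. **Sparsity.** Choose a uniform set $T$ and a uniform index $i$ of its padded block. Test that $\frac{\tau}{M}\,\omega_\emptyset-(\omega_T)_i>0$.

Divide a sign test by $3|A||\Sigma|$, and the other tests by $3|\Sigma|$. Each test now has the form $\langle\omega,z\rangle>0$. An entry of a reading is a signed sum of at most $|\Sigma|+1$ coordinates, so $\|z\|_1\le1$.

To sample from $P_{\varphi,r}$, draw a test $z$ and return $(z,1)$ or $(-z,-1)$ with equal probability.

**Theorem 10** (Reduction)**.** *There is an absolute integer constant $C\ge2$ with the following property. Put $\gamma=n^{-(r^3+Cr^2)}$. The distribution $P_{\varphi,r}$ has dimension at most $1/\gamma$ and can be listed in deterministic time $n^{O(r^3)}$. Moreover:*

1. *If $\varphi$ is satisfiable, some $\omega$ with $\|\omega\|_1=1$ has $\mathrm{Risk}_\gamma(P_{\varphi,r},\omega)\le n^{-r^3}$.*
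2. *If $\varphi$ is unsatisfiable, every affine $f$ has $\mathrm{Risk}_{01}(P_{\varphi,r},f)\ge n^{-Cr^2}$.*

The sign tests force $\omega$ to be close to a local family. The sparsity tests then charge for the large support supplied by Theorem 8.

## 6 Putting the Pieces Together: Noise, Accuracy and Time

A constant $r$ in Theorem 10 gives Theorem 5, and with it the following limits on learning. Under *malicious noise* of rate $\eta$, each example is independently replaced, with probability $\eta$, by one of an adversary's choosing. Error is then measured on the clean distribution.

**Corollary 11.** *Fix $\beta\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient proper learner can do any of the following:*

1. *Achieve ratio $(1/\gamma)^{1-\beta}$.*
2. *Achieve risk at most $d^{1-\beta}\inf_f\mathrm{Risk}_{01}(P,f)+\epsilon$, where the infimum is over affine functions.*
3. *Learn distributions separable with margin $\gamma$ to error $\epsilon$, under malicious noise of rate $\epsilon\gamma^{1-\beta}$.*

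In each part, the exponent of $\gamma$ or $d$ matches the known algorithms [15, 18].

We obtain finer bounds from the randomized Exponential Time Hypothesis (ETH), which excludes randomized algorithms for 3SAT running in time $2^{o(n)}$.

**Corollary 12.** *Assume randomized ETH. There are absolute constants $c,c'>0$ such that:*

1. *For each $\beta\in(0,1)$, no proper learner with ratio $(1/\gamma)^{1-\beta}$ runs in time $2^{(1/\gamma)^{c\beta^3}}$ times a polynomial.*
2. *No efficient proper learner has, for all small $\gamma$, the ratio*

$$
\frac1\gamma\,2^{-c'm^{2/3}(\log m)^{1/3}},\qquad m=\log_2(1/\gamma).
$$

For comparison, the proper learner of [9] achieves ratio $(1/\gamma)^{1-\beta}$ in time $\operatorname{poly}(d)\,(1/\epsilon)^{\tilde O(\gamma^{-2\beta})}$. Under ETH, therefore, saving a fixed power of $1/\gamma$ takes time exponential in a power of $1/\gamma$, and such time suffices.

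## 7 Conclusion

We have determined the optimal exponent of the approximation ratio for efficient proper learning of linear classifiers, in terms of both margin and dimension. Unless $\mathrm{NP}=\mathrm{RP}$, repeatedly averaging the misclassified examples already attains the best power of $1/\gamma$.

The result leaves the subpolynomial factors undetermined, and it does not apply to improper learners. It also remains open whether the error $\gamma^\beta$ in Theorem 5 can be raised to nearly $1/2$.

## Appendix A: Proofs

### A.1 Proof of Lemma 3

Let $S$ be the set of strings $b$ such that $F_a(b)\in L_a$ for at least half of the seeds. If $S$ had a subset $S'$ of size $K$, then

$$
\mathbb E_a|F_a(S')|\le\mathbb E_a\Big(|L_a|+\#\{b\in S':F_a(b)\notin L_a\}\Big)\le\frac K4+\frac K2,
$$

contradicting (1). Hence $|S|<K$. A string outside $S$ misses more than half of the lists, so $\Pr[B\notin S]\le2e$.

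List $S$ as $b_1,\dots,b_l$ so that the probabilities $p_i=\Pr[B=b_i]$ are nonincreasing, and put $p_{l+1}=0$. Let $g_a(z)$ be the first $b_i$ with $F_a(b_i)=z$, or zero if there is none. Let $c_i$ be the probability over $a$ that $g_a(F_a(b_i))\ne b_i$. By (1),

$$
\sum_{i\le j}c_i=j-\mathbb E_a\big|F_a(\{b_1,\dots,b_j\})\big|\le\delta j .
$$

Summation by parts gives

$$
\sum_ip_ic_i=\sum_j(p_j-p_{j+1})\sum_{i\le j}c_i\le\delta\sum_ip_i\le\delta .
$$

The decoding error, averaged over seeds, is therefore at most $2e+\delta$. Some seed does at least as well as the average. ∎

### A.2 Proof of Proposition 4

Suppose $\mathrm{Risk}_{01}(P,\omega_j)>4\eta/\gamma$. The examples on which $\omega^*$ violates the margin then have mass $\sigma\le\gamma/4$ under $P_j$. Contamination of mass $\sigma$ moves a mean vector by at most $2\sigma$, by the triangle inequality (see [22, Section 4.2]). Hence

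$$
\langle\omega^*,\Phi(P_j)\rangle\ge\gamma-2\sigma\ge\gamma/2 .
$$

Also, $\langle\omega_j,\Phi(P_j)\rangle\le0$ and $\|\Phi(P_j)\|_2\le1$. If the supposition holds for all $j<l$, it follows that $l\gamma/2\le\|\omega_l\|_2\le\sqrt l$. Thus $l\le4/\gamma^2$. ∎

### A.3 Proof of Theorem 7

Suppose, to the contrary, that every variable $V$ has a list $L_V$ of at most $K/4$ values with $\mu_{\{V\}}(L_V)\ge1-\delta$. We construct a satisfying assignment.

Throughout this proof, $\Pr[\mathcal E]$ is computed under $\mu_U$, where $U$ is the set of variables appearing in the event $\mathcal E$. By consistency, computing it in a larger set of at most five variables changes it by at most $\delta$.

Put $e_j=4\delta(8^j-1)$, so that $e_0=0$ and $e_{j+1}=8e_j+28\delta$.

**Claim.** For every interval $I$ of length $2^j$ there are a variable $R_I$ and a map $g_I$, from the values of $R_I$ to strings supported on $I$, such that

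$$
\Pr\big[Z_{I,a}\ne F_a(g_I(R_I))\big]\le e_j\qquad\text{for every seed }a, \tag{2}
$$

$$
\Pr\big[Y_i\ne g_I(R_I)_i\big]\le e_j\qquad\text{for every }i\in I. \tag{3}
$$

For $I=\{i\}$, take $R_I=Y_i$ and $g_I(y)=y\mathbf e_i$. The leaf constraints give (2), and (3) is immediate.

Now let $I$ have children $I',I''$ satisfying the claim with error $e=e_j$. Abbreviate $R'=R_{I'}$ and $R''=R_{I''}$, and define

$$
B:=g_{I'}(R')+g_{I''}(R'').
$$

This is a function of the two variables $R',R''$, and it is supported on $I$.

*Step 1: $B$ explains every fingerprint of $I$.* Fix $a$ and work in the set $\{R',R'',Z_{I',a},Z_{I'',a},Z_{I,a}\}$. The sum constraint holds there with probability one. By linearity of $F_a$ and (2) for the two children, $Z_{I,a}=F_a(B)$ except with probability $2(e+\delta)$. Returning to $\{R',R'',Z_{I,a}\}$ gives

$$
\Pr\big[Z_{I,a}\ne F_a(B)\big]\le2e+3\delta . \tag{4}
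$$

*Step 2: one fingerprint determines $B$.* In $\{R',R'',Z_{I,a}\}$, the variable $Z_{I,a}$ misses its list with probability at most $2\delta$. Combining this with (4) and returning to $\{R',R''\}$ gives

$$
\Pr\big[F_a(B)\notin L_{Z_{I,a}}\big]\le2e+6\delta .
$$

These bounds hold for every seed under the *same* distribution $\mu_{\{R',R''\}}$. Lemma 3 therefore supplies $a^*$ and $g$ with

$$
\Pr\big[g(F_{a^*}(B))\ne B\big]\le4e+13\delta .
$$

Set $R_I=Z_{I,a^*}$. Let $g_I$ be $g$ with its output coordinates outside $I$ set to zero, which preserves every correct decoding. Working in $\{R',R'',R_I\}$ and applying (4) at $a^*$, we obtain

$$
\Pr\big[g_I(R_I)\ne B\big]\le6e+17\delta . \tag{5}
$$

*Step 3: the claim holds for $I$.* Combine (4) and (5) in $\{R',R'',R_I,Z_{I,a}\}$, and return to $\{R_I,Z_{I,a}\}$. The probability in (2) is at most

$$
(2e+4\delta)+(6e+18\delta)+\delta\le e_{j+1}.
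$$

For (3), work in $\{R',R'',R_I,Y_i\}$. Combine (5) with (3) for the child containing $i$. The resulting bound is $(e+\delta)+(6e+18\delta)+\delta\le e_{j+1}$. This proves the claim.

At the root we obtain a variable $R$ and a map $g$, with error $e=4\delta(n^3-1)$. Fix a clause, and work in the set consisting of $R$ and the variables $Y_i$ of that clause. These variables satisfy the clause with probability one. By (3),

$$
\Pr\big[g(R)\text{ violates the clause}\big]\le3(e+\delta)+\delta\le12n^3\delta .
$$

All these probabilities are computed under the single distribution $\mu_{\{R\}}$. By a union bound, $g(R)$ violates some clause with probability at most $96n^6\delta=96/n<1$. Hence $\varphi$ is satisfiable, a contradiction. ∎

### A.4 Proof of Theorem 8

We show, for $0\le j\le r$, that there are a set $T$ of at most $j$ variables and a set $G$ of assignments to $T$ such that

$$
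\mu_T(G)\ge\kappa^j
\quad\text{and}\quad
0<\mu_T(p)\le(8/K)^j\ \text{ for all }p\in G. \tag{6}
$$

The case $j=r$ gives $|G|\ge s$, as required. For $j=0$, take $T=\emptyset$.

Suppose (6) holds for some $j<r$. For an assignment $p$ to $T$ and a set $U$ of at most five variables, define a measure on assignments to $U$ by

$$
\nu^p_U(x):=\mu_{T\cup U}(T=p,\ U=x).
$$

This is defined because $|T\cup U|\le r+4=t$. For $U'\subseteq U$, consistency gives

$$
\sum_p\big\|\nu^p_U|_{U'}-\nu^p_{U'}\big\|_1\le\kappa^t .
$$

Call $p\in G$ *good* if its term in this sum is at most $\delta\mu_T(p)/4$ for every pair $U'\subseteq U$. There are at most $32N^5$ such pairs. Since $\kappa^t\le\kappa^{j+5}$, the members of $G$ that are not good have total mass at most

$$
32N^5\cdot\frac{4\kappa^t}{\delta}
\le\frac{128N^5}{\delta}\Big(\frac{\delta}{4N}\Big)^5\kappa^j
\le\frac{\kappa^j}{2}.
$$

Fix a good $p$. Taking $U'=\emptyset$ shows that the total mass of $\nu_U^p$ lies in $(1\pm\delta/4)\mu_T(p)$. Let $\mu_U^p$ be its normalization. It is supported on legal assignments, and

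$$
\big\|\mu_U^p-\nu_U^p/\mu_T(p)\big\|_1\le\delta/4 .
$$

By the triangle inequality, $(\mu_U^p)_U$ is a $\delta$-consistent local family of level $5$.

Theorem 7 supplies a variable $V=V(p)$. At most $K/4$ values have probability at least $4/K$ under $\mu^p_{\{V\}}$, so the remaining values have total probability greater than $\delta$. Under $\nu^p_{\{V\}}$, these remaining values have total mass at least $\delta\mu_T(p)/2$, and each has mass at most $(8/K)\mu_T(p)$.

There are at most $N$ variables, so one variable $V$ is chosen by good assignments of total mass at least $\kappa^j/(2N)$. Extend each of these assignments by its remaining values of positive mass. The resulting assignments to $T\cup\{V\}$ have total mass at least

$$
\frac{\kappa^j}{2N}\cdot\frac\delta2=\kappa^{j+1},
$$

and each has mass at most $(8/K)^{j+1}$. This is (6) for $j+1$. ∎

### A.5 Proof of Lemma 9

Put $W=\max(1,\|u\|_1)$ and $H=\{i:u_i\le-2\tau W/M\}$. The negative entries outside $H$ have total magnitude at most $2\tau W$. Hence

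$$
\sum_{i\in H}|u_i|\ge2\tau W .
$$

For $i\in H$, let $p_i$ be the largest of the densities $2^j/M$ that is at most $|u_i|/(4W)$. If there is none, put $p_i=1/M$. In both cases,

$$
p_i\ge\frac{|u_i|}{8W}\quad\text{and}\quad\tau p_i\le\frac{|u_i|}{2}.
$$

Condition on $|A|=p_iM$. Then $i\in A$ with probability $p_i$. The affine group of $\mathbb F_M$ is doubly transitive, so given $i\in A$, each other index lies in $A$ with probability $(p_iM-1)/(M-1)$. This is at most $p_i$, and it is zero if $p_i=1/M$. The conditional expectation of $\sum_{i'\in A\setminus\{i\}}|u_{i'}|$ is therefore at most $|u_i|/4$.

Let $\mathcal E_i$ be the event that $|A|=p_iM$, that $i\in A$, and that this sum is less than $|u_i|/2$. By Markov's inequality,

$$
\Pr[\mathcal E_i]\ge\frac{p_i}{2(J+1)} .
$$

On $\mathcal E_i$ we have $\sum_{i'\in A}u_{i'}+\tau|A|/M<0$. The events are disjoint, because on $\mathcal E_i$ the entry $u_i$ is the unique entry of largest magnitude in the window. Their total probability is at least

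$$
\sum_{i\in H}\frac{|u_i|}{16W(J+1)}\ge\frac{\tau}{8(J+1)} .\qquad∎
$$

### A.6 Proof of Theorem 10

**Parameters.** Uniformly for $2\le r\le n$,

$$
n^{r^3}\le M\le n^{r^3+O(r^2)},\qquad s\ge n^{r^3-O(r^2)},
$$

and each of $t$, $k$, $|\Sigma|$, $1/\tau$ and $J+1$ is at most $n^{O(r^2)}$. Define

$$
\rho:=\frac{\tau}{72\,tk(J+1)} .
$$

We can therefore choose an absolute $C$ such that

$$
\gamma<\frac{\tau}{3|\Sigma|Mk}
\quad\text{and}\quad
\frac12\min\Big(\rho,\frac{s}{3kM}\Big)\ge n^{-Cr^2}. \tag{7}
$$

In particular, the dimension is at most $kM\le1/\gamma$.

The finite fields and the polynomial $\pi$ can be constructed deterministically in time polynomial in $n$ [20]. There are at most $1+kM+3tk(J+1)M^2$ tests. Their entries and probabilities are rationals of bit length $O(r^3\log n)$. Listing them takes time $n^{O(r^3)}$.

**The satisfiable case.** Take a solution of the system in Section 4.1. Let $\omega_T$ be $1/k$ times the indicator of its restriction to $T$. Then $\|\omega\|_1=1$, and every reading is nonnegative.

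A sparsity test selects a nonzero entry with probability $1/M$. Every other test, of any kind, satisfies

$$
\langle\omega,z\rangle\ge\frac{\tau}{3|\Sigma|Mk}>\gamma .
$$

Hence $\mathrm{Risk}_\gamma(P_{\varphi,r},\omega)\le1/M\le n^{-r^3}$.

**The unsatisfiable case.** Let $f(x)=\langle\omega,x\rangle+\theta$. If $f$ classifies both $(z,1)$ and $(-z,-1)$ correctly, then $f(z)>f(-z)$, so $\langle\omega,z\rangle>0$. The risk of $f$ is thus at least half the probability that $\omega$ fails a random test.

If that probability is at least $\rho$, we are done by (7). Suppose it is smaller. Then $\omega$ passes the scale test, and we may rescale it so that $\omega_\emptyset=1$. Each reading is selected with probability at least $1/(9tk)$. By Lemma 9, every reading $u$ satisfies

$$
\|u^-\|_1<4\tau\max(1,\|u\|_1). \tag{8}
$$

Apply (8) to both signs of $u=\omega_T|_{T'}-\omega_{T'}$, where $|T\setminus T'|=1$. Adding the two inequalities gives $\|u\|_1<8\tau\max(1,\|u\|_1)$, and hence $\|u\|_1<8\tau$. Marginalization does not increase the $\ell_1$ norm, so removing variables one at a time gives

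$$
\big\|\omega_T|_{T'}-\omega_{T'}\big\|_1\le8t\tau\qquad\text{for all }T'\subseteq T. \tag{9}
$$

Taking $T'=\emptyset$ shows that the entries of $\omega_T$ sum to within $8t\tau$ of one. Applying (8) to $\omega_T$ then gives

$$
\|\omega_T\|_1\le1+8t\tau+8\tau\max(1,\|\omega_T\|_1).
$$

It follows that $\|\omega_T\|_1\le2$ and $\|\omega_T^-\|_1\le8\tau$.

Delete every entry of $\omega_T$ that is less than $\tau/M$. This changes $\omega_T$ by at most $9\tau$ in $\ell_1$ norm. Normalize what remains to a probability distribution $\mu_T$, which changes it by at most a further $(8t+9)\tau$. By (9), the distributions $\mu_T$ form a local family of level $t$ with consistency error at most

$$
8t\tau+2(8t+18)\tau\le32t\tau=\kappa^t .
$$

By Theorem 8, some $\mu_T$ has at least $s$ points in its support. Each corresponds to an entry of $\omega_T$ that is at least $\tau/M$, and hence to a failed sparsity test. Therefore $\omega$ fails a random test with probability at least $s/(3kM)$, and (7) completes the proof. ∎

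### A.7 Proof of Theorem 5

Take $r=\lceil C/\beta\rceil$. Pad the formula with unused variables so that $n$ is a power of two and $n\ge\max(128,r)$. The reduction of Theorem 10 then runs in polynomial time. Since $\beta r^3\ge Cr^2$,

$$
n^{-r^3}\le\gamma^{1-\beta}\quad\text{and}\quad n^{-Cr^2}\ge\gamma^\beta .
$$

Adding zero coordinates makes the dimension exactly $1/\gamma$. ∎

### A.8 Proof of Corollary 11

Apply Theorem 5 with parameter $\beta/3$. By padding the formula, we may assume that $\gamma$ is small. Run the learner on samples from $P$, and compute the risk of its output exactly. Accept if this risk is less than $\gamma^{\beta/3}$. This procedure never accepts in the second case of the theorem.

Now suppose that the first case holds. For parts 1 and 2, take $\epsilon=\gamma$. Since $d=1/\gamma$, either guarantee gives, with probability at least $2/3$, a risk of at most

$$
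\gamma^{-1+\beta}\gamma^{1-\beta/3}+\gamma<\gamma^{\beta/3}.
$$

For part 3, write $P=(1-\eta)P_0+\eta Q$, where $P_0$ is separable with margin $\gamma$ and $\eta\le\gamma^{1-\beta/3}$. Take $\epsilon=\gamma^{\beta/2}$. Then $\eta\le\epsilon\gamma^{1-\beta}$, so samples from $P$ are an admissible malicious corruption of samples from $P_0$. A function with error at most $\epsilon$ on $P_0$ has risk at most $\epsilon+\eta<\gamma^{\beta/3}$ on $P$.

In each case we obtain an RP algorithm for 3SAT. ∎

### A.9 Proof of Corollary 12

For part 1, the procedure in A.8 uses $r=\lceil3C/\beta\rceil$, so $1/\gamma\le n^{2r^3}$. For a small enough absolute $c$, we have $(1/\gamma)^{c\beta^3}\le\sqrt n$. The procedure would then decide 3SAT in time $2^{\sqrt n}\operatorname{poly}(n)$.

For part 2, apply Theorem 10 with $r=\lceil n^{1/4}\rceil$. Then $m=\Theta(r^3\log n)=o(n)$. The reduction, and any efficient learner run with $\epsilon=\gamma$, therefore take time $2^{o(n)}$. Furthermore,

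$$
r^2\log n=\Theta\big(m^{2/3}(\log m)^{1/3}\big).
$$

For large enough $c'$, the stated ratio is thus at most $\gamma^{-1}n^{-3Cr^2}$. On a satisfiable formula, the learner returns with probability at least $2/3$ a function with risk at most $n^{-2Cr^2}+\gamma<n^{-Cr^2}$. On an unsatisfiable formula, no such function exists. This contradicts randomized ETH. ∎
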